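# On the selection of poles and zeros in minimal stochastic models: a discrepancy approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal spectral factors of a rational spectral density differ by flips of poles and zeros, and there are in general exponentially many of them. We show that their phases form a set which is convex up to an error independent of the McMillan degree. For a real scalar density without poles on the unit circle, every convex combination of these phases is matched by one minimal factor, to within an absolute constant in mean square oscillation on every frequency band. The group delay of the same factor is matched to within an absolute constant divided by the distance to the nearest movable pole or zero. A second choice matches the phase uniformly to within $O(\log\log n)$, where $n$ is the state dimension. For matrix densities satisfying the usual nonsingularity assumptions, the results hold for the phase of the determinant.

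## I. Introduction

A stationary $m$-dimensional signal $y$ with a full-rank rational spectral density $\Phi$ has many models

$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t) \tag{1}$$

of the same minimal dimension $n$, driven by $m$-dimensional normalized white noise. Their transfer functions $W(z)=C(zI-A)^{-1}B+D$ are minimal square solutions of $\Phi(z)=W(z)W^\top(z^{-1})$.

Ferrante and Picci [1], continuing [2], [3], describe the two choices involved. The zeros of $W$ select the state space, and the poles select the causality structure. They give the model corresponding to each pair of choices in closed form. Related parametrizations are found in [4], [5].

These results list the models, and leave two questions about choosing among them.

1. Must a minimal model have a pronounced arrow of time? For scalar signals the factor $\Phi^{1/2}$ has zero phase, but it is rarely rational. The phase of the minimum-phase factor can deviate from linearity by an amount proportional to $n$.
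2. Can a model with a desired phase be found without inspecting all pole and zero configurations, of which there may be $4^n$?

Such questions also arise outside stochastic modelling. The least asymmetric wavelet filters of Daubechies are obtained by comparing root configurations [6, Sec. 8.1], and a related search appears in quantum signal processing [7]. To our knowledge, no guarantee uniform in the degree has been available for a general density.

We prove that every convex combination of the phases of minimal factors is approximated by the phase of a single minimal factor. The error is bounded by an absolute constant in mean square oscillation, on all frequency bands at once. The error in group delay is $O(1/\delta)$, where $\delta$ is the distance of the movable poles and zeros from the unit circle. Neither bound depends on $n$, and both are optimal up to the constant. It follows that some minimal model is nearly symmetric in time, and that phase selection reduces to a convex problem at a bounded additive cost.

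For a possibly different factor, we bound the uniform phase error by $O(\log\log(3+\min\{n,\log(1/\delta)\}))$. We have not determined whether this can be replaced by a constant. For $m>1$ the results concern $\det W$ only, under the assumptions of Section II. The constants in our proofs are large.

The underlying problem is one of discrepancy: signs must be attached to monotone functions so that their sum is small. For general monotone functions, the method of Beck and Fiala [8] leads to logarithmic bounds (compare [9]), and the three-permutation example of [10] shows that a logarithm is unavoidable. Our proof therefore has to use the form of the Poisson kernel.

Several tools are borrowed. We use the linear-algebraic rounding of [8] and the binary rounding of [11]. We cancel moments on a hierarchy of boxes, as in multipole methods [12] and in the approximation of subharmonic functions [13]. We also track a function by integer steps, as in sigma-delta quantization [14]. The main new step is a choice of signs which keeps the phase under control between any two consecutive points of a prescribed set. A few reserved poles and zeros can then remove the accumulated drift.

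## II. Background on minimal spectral factors and their phases

Let $\Phi$ be a real rational $m\times m$ spectral density of McMillan degree $2n$, with no poles on the unit circle and $\det\Phi\not\equiv0$. Let $(A,B,C,D)$ be a minimal realization of its minimum-phase factor $W_-$, and put $\Gamma=A-BD^{-1}C$. All spectral factors below are real and square.

**Assumption II.1.** If $m>1$, then $\Phi$ is positive definite on the unit circle and $A,\Gamma$ are nonsingular. Nothing further is assumed if $m=1$.

Let $a_1,\dots,a_N$, $N\le 2n$, be the eigenvalues of $A$ and of $\Gamma$ with $0<|a_j|<1$, listed with multiplicity. We call them the *movable* poles and zeros, and assume $N\ge1$. Set $e_j=-1$ for a pole and $e_j=1$ for a zero. Pair each nonreal $a_j$ with a conjugate of the same kind. A vector in $\mathbb R^N$ is *symmetric* if its paired entries are equal. A *selection* is a symmetric $\sigma\in\{-1,1\}^N$.

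Let $u(z)$ be the monic polynomial whose roots are the zeros of $W_-$ on the unit circle. The following facts are known.

**Proposition II.1.** *For every selection $\sigma$ there is a minimal spectral factor in which $a_j$ is retained if $\sigma_j=1$ and replaced by $1/a_j$ if $\sigma_j=-1$. It satisfies*

$$\det W(z)=c\,z^k u(z)\prod_{j=1}^N(1-a_jz^{-\sigma_j})^{e_j} \tag{2}$$

*with $c\in\mathbb R$ and $k\in\mathbb Z$. Every minimal spectral factor satisfies (2) for some selection.*

*Proof.* For $m=1$, replace $z-a_j$ by $1-a_jz$ in the numerator or denominator of $W_-$. For $m>1$, take real invariant subspaces of $\Gamma^\top$ and $A$ carrying the retained eigenvalues, and apply [1, Secs. II and III]. Conversely, in a minimal factorization the multiplicities of poles and of zeros add [15]. Hence $W$ has exactly one member of each reciprocal pair. ∎

For $|a|<1$ and symmetric $t\in[-1,1]^N$, define

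$$\varphi_a(\theta)=\arg(1-ae^{-i\theta})\in(-\pi/2,\pi/2),\qquad \phi_t=\sum_{j=1}^N e_jt_j\varphi_{a_j}.$$

These functions have mean zero, and $\varphi_{\bar a}(\theta)=-\varphi_a(-\theta)$. By (2),

$$\det W(e^{i\theta})=\rho(\theta)\exp\big(i(\alpha_0+\alpha_1\theta+\phi_\sigma(\theta))\big), \tag{3}$$

where $\alpha_0,\alpha_1$ are real constants and $\rho$ is real and smooth, with $\rho^2=\det\Phi$.

We call $\phi_\sigma$ the *reduced phase* of $W$. The group delay is $-\phi_\sigma'$ plus a constant. The functions $\phi_t$ form the convex hull of the reduced phases of all minimal factors.

We shall use the notation

$$d(\theta)=\min_j|e^{i\theta}-a_j|,\qquad \delta=\min_j(1-|a_j|),\qquad \|g\|_*^2=\sup_I\ \min_{c\in\mathbb R}\frac1{|I|}\int_I|g-c|^2 .$$

The supremum is over all arcs, or over all bounded intervals for a function on the line. Thus $\|\cdot\|_*$ is the mean square form of the BMO seminorm.

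## III. Balancing the phases of elementary factors

We first work in the upper half-plane. Consider a finite list of points $p=u_p+iv_p$, with $0\le u_p<1$ and $0<v_p\le1$. Repetitions are allowed. Put

$$f_p(\omega)=\frac12+\frac1\pi\arctan\frac{\omega-u_p}{v_p},\qquad f_p'(\omega)=\frac{v_p}{\pi|\omega-p|^2}=\frac1\pi\operatorname{Im}\frac1{\omega-p}.$$

A *signing* assigns $\varepsilon_p=\pm1$ to each point. Its *function* is $F=\sum\varepsilon_pf_p$, its *charge* is $\sum\varepsilon_p$, and its *moment* is $\sum\varepsilon_pv_p$. Note that $F(-\infty)=0$ and that $F(+\infty)$ is the charge. All implied constants are absolute.

A *cell* is a half-open interval obtained from $[0,1)$ by repeated division into eight equal *children*. The *box* over a cell $J$ consists of the points with $u_p\in J$ and $v_p\le|J|$. Those with $v_p>|J|/8$ form the *layer* of $J$. Each box is the disjoint union of its layer and the boxes over its children. We write $F_J$ for the contribution of the box over $J$, and set

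$$c_J=\operatorname{mid}(J)+2i|J|,\qquad h_J(\omega)=\int_J\frac{du}{(\omega-u)^2}\quad(\omega\notin\bar J).$$

**Lemma III.1.** *Any list in the layer of $J$ has a signing with charge in $\{-1,0,1\}$, moment $|\mu|\le14|J|$, and*

$$F'(\omega)=\frac{\mu}{\pi|\omega-c_J|^2}+O\Big(\frac{|J|^2}{|\omega-c_J|^3}\Big). \tag{4}$$

*In particular, $F'=O(|J|/|\omega-c_J|^2)$ and $F$ has total variation $O(1)$.*

*Proof.* The numbers $\zeta_p=(p-c_J)/(1.95|J|)$ have modulus at most one. Start with all $\varepsilon_p=0$, and suppose that $l\ge2$ coordinates still lie in $(-1,1)$. Keeping the sums $\sum\varepsilon_p\zeta_p^k$ fixed for $0\le k\le(l-2)/2$ imposes at most $l-1$ real linear conditions. We can therefore move these $l$ coordinates, subject to the conditions, until one reaches $\pm1$. Repeat, and round the last remaining coordinate, if any, to a nearest sign.

The $k$th sum remains zero until at most $2k+1$ coordinates are left. Its final modulus is thus at most $4k+2$, and at most one for $k=0$. This gives the bounds on charge and moment.

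Now expand

$$\frac1{\omega-p}=\sum_{k\ge0}\frac{(1.95|J|\zeta_p)^k}{(\omega-c_J)^{k+1}},\qquad |\omega-c_J|\ge2|J|.$$

After summation with signs, the terms with $k\ge2$ are within the error in (4). In the term $k=1$, we may replace $(\omega-c_J)^{-2}$ by $|\omega-c_J|^{-2}$ with an error of the same order. The imaginary part of the first two terms is then $\mu/|\omega-c_J|^2$. ∎

Call a signing in the box over a cell $H$ *balanced* if every layer satisfies Lemma III.1 and the box over every cell $J\subseteq H$ has moment $|\mu_J|\le112|J|$.

**Lemma III.2.** *For a balanced signing in the box over $H$,*

$$F'(\omega)=O\Big(\frac{|H|}{r_0(r_0+|H|)}\Big),$$

*where $r_0$ is the distance from $\omega$ to the list. In particular, $F'=O(h_H)$ outside $\bar H$.*

*Proof.* The moment of the layer of $J$ is $\mu_J-\sum\mu_{J'}$, summed over the children $J'$. Also,

$$|\omega-c_{J'}|^{-2}-|\omega-c_J|^{-2}=O(|J|/|\omega-c_J|^3).$$

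Summing (4) and telescoping gives

$$F'(\omega)=\frac{\mu_H}{\pi|\omega-c_H|^2}+\sum_JO\Big(\frac{|J|^2}{|\omega-c_J|^3}\Big),$$

where $J\subseteq H$ ranges over the cells with nonempty box. For these cells $|\omega-c_J|\ge r_0/3$.

The first term satisfies the required bound. The cells with $r\le|\omega-c_J|<2r$ have $\sum|J|^2=O(\min\{r,|H|\}^2)$, so summation over $r=2^kr_0/3$ bounds the remainder. The last assertion follows from $h_H=|H|/(r_1(r_1+|H|))$, where $r_1=\operatorname{dist}(\omega,H)\le r_0$. ∎

**Lemma III.3.** *Let $q_i\in\{-1,0,1\}$ and $x_i\in[-V,V]$ for $1\le i\le l$. There are signs $s_i$ such that, for every $k\le l$,*

$$\Big|\sum_{i\le k}s_iq_i\Big|\le1,\qquad \Big|\sum_{i\le k}s_ix_i\Big|\le3V,\qquad \Big|\sum_{i\le l}s_ix_i\Big|\le2V.$$

*Proof.* Pair the indices with $q_i\ne0$ consecutively, and fix relative signs that cancel the $q_i$ in each pair. Every other index forms a group by itself. Order the groups by their last index, and give each group's $x$-sum the sign opposite to the running total. This total never exceeds $2V$ in modulus. An initial segment of indices consists of an initial segment of groups and at most one further index. ∎

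We now describe the signings that will be assembled recursively. The absolute constant $E$ in the definition is fixed in Lemma III.4.

**Definition III.1.** Let $0\le\beta\le1$. A signing in the box over $H$ is *$\beta$-admissible* if:

(a) its charge is in $\{-1,0,1\}$;

(b) the list splits into a *core*, whose signing is balanced, and a *reserve*, for which $\sum f_p'\le\beta h_H$ outside $\bar H$;

(c) $|F|\le E$ outside the interior of $H$.

Reversing all signs preserves admissibility. By (b) and Lemma III.2,

$$F'=O(h_H)\quad\text{outside }\bar H, \tag{5}$$

with a constant independent of $E$.

A *branch* of $H$ is an infinite sequence of cells beginning with $H$, each a child of the preceding one. A *spine* is the union of the leftmost branch, the rightmost branch and at most two other branches. Its *side cells* are the children of spine cells that are not on the spine. They are disjoint, and each satisfies

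$$\operatorname{dist}(J,\partial H)\ge|J|. \tag{6}$$

**Lemma III.4.** *There are absolute constants $E,\kappa_1$ with the following property. Fix a spine of $H$ and a $\beta$-admissible signing of the box over each side cell. After reversing some of these signings, they extend to a $\beta$-admissible signing of the box over $H$ such that:*

- *$|F|\le E-1$ outside the interior of $H$;*
- *$|F-F_J|\le\kappa_1$ on each side cell $J$;*
- *$|F|\le\kappa_1$ at every point that lies in no side cell.*

*Proof.* **Construction.** For a spine cell $J$, form a *package* from its layer and the boxes over its side children. Put the layer in the core and sign it by Lemma III.1. Each component of the package has core moment at most $14|J|$ in modulus. By Lemma III.3 we can reverse components so that the package has charge in $\{-1,0,1\}$ and core moment at most $28|J|$ in modulus.

From now on we reverse only whole packages. The core moment of the box over a spine cell $J$ is then bounded by

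$$28|J|(1+4/8+4/8^2+\cdots)=44|J|,$$

so the core is balanced. The reserve bounds add over the disjoint side cells. This proves (b).

Split the spine into at most four chains: the leftmost branch, the rightmost branch without $H$, and the unused part of each further branch. A chain $J_0\supset J_1\supset\cdots$ shrinks to a point $z$ which is interior to no side cell. Let $F_i,q_i$ be the function and charge of the package of $J_i$. Only finitely many packages are nonempty.

Apply Lemma III.3 to $q_i$ and $x_i=F_i(z)$, with $V=\max|F_i(z)|$, and absorb the signs into the notation. Finally, reverse whole chains to obtain (a).

**Estimate for one chain.** Fix $\omega$. If $\omega=z$, the chain contributes at most $2V$ in modulus. Otherwise put $r=|\omega-z|$.

If $|J_i|\le r/4$, integrate the derivative bounds in Lemma III.1 and (5) from $\omega$ away from $J_i$. This gives

$$F_i(\omega)=q_i\mathbf 1_{\{\omega>z\}}+O(|J_i|/r).$$

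These terms sum to $O(1)$, since the partial sums of the $q_i$ are bounded.

The remaining indices form an initial segment, on which $|\sum F_i(z)|\le3V$. Consider the increments of these $F_i$ over the interval $I$ between $z$ and $\omega$. The layers contribute $\sum O(r/|J_i|)=O(1)$. The side cells at distance at least $r$ from $I$ contribute $O(\sum_J\int_Ih_J)=O(1)$. Call the other side cells of these packages *near*. They are disjoint and have length at least $r/32$, so there are $O(1)$ of them. Hence

$$\sum_iF_i(\omega)=O(1+V)+\sum_{J\text{ near}}\big(F_J(\omega)-F_J(z)\big), \tag{7}$$

with constants independent of $E$.

**Points outside $H$.** Let $\omega\le\inf H$. By (5) and (6), each side function has variation $O(1)$ on $(-\infty,\inf H]$. For the leftmost chain, $z=\inf H$, so both $V$ and the near terms in (7) are $O(1)$. Every other chain starts at a cell $J_0$ at distance at least $|J_0|$ from $\inf H$. It contributes $\sum O(|J_i|/|J_0|)=O(1)$.

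For $\omega\ge\sup H$, subtract the charges and argue in the same way with the rightmost chain. The package of $H$ itself contributes $O(1)$, by (5) and (6).

None of these bounds uses (c). We can therefore choose $E$ so that $|F|\le E-1$ outside the interior of $H$.

**Arbitrary points.** Condition (c) for the side cells gives $V=O(E)$. It also bounds every near term in (7) by $2E$, unless $\omega$ is interior to that side cell $J$. In that case $J$ is near for its own chain, and its term is $F_J(\omega)+O(E)$. Adding the chains proves the remaining assertions. ∎

Repeated use of Lemma III.4 loses a constant at each step. The next lemma removes the accumulated error by means of selected points, treated for the moment as sharp steps.

**Lemma III.5.** *There is an absolute even integer $M$ with the following property. Let $J_1,\dots,J_L$, $L\ge1$, be disjoint subcells of $H$, with left endpoints $z_1<\dots<z_L$. Choose $M$ points, called correctors, in the box over each $J_k$. Suppose that, over every subcell of $H$ containing no $z_k$, the other points have a $\beta$-admissible signing with $\sup|F|\le s$.*

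*Then the box over $H$ has a signing such that:*

- *the noncorrectors are $\beta$-admissibly signed, and their function $F^0$ satisfies $|F^0|\le E-1$ outside the interior of $H$;*
- *the correctors have total charge zero;*
- *$|F^0+S|\le s+2M$ everywhere, where $S=\sum_{p\ \mathrm{corrector}}\varepsilon_p\mathbf 1_{[u_p,\infty)}$.*

*Proof.* Remove the correctors, and call the $z_k$ *marks*. Take the spine of $H$ whose two additional branches contain its first and last marks. Repeat in each side cell that contains a mark. The process ends because the number of marks decreases. Call the cells treated in this way *blocks*, and call their unmarked side cells *free*.

Use the given signings on the free cells, and apply Lemma III.4 to the blocks from the inside out. This defines $F^0$. Let $R=F_J$ on each free cell $J$, let $R=0$ elsewhere, and put $G=F^0-R$. Then $|R|\le s$.

We claim that, for an absolute constant $\kappa_2$ independent of $M$,

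$$|G|\le\kappa_2\ \text{ outside }(z_1,z_L),\qquad \operatorname*{osc}_{[z_k,z_{k+1}]}G\le\kappa_2\quad(1\le k<L). \tag{8}$$

A side cell of $H$ that meets the complement of $(z_1,z_L)$ is free. The first bound thus follows from Lemma III.4.

For the second, let $H_1$ be the smallest block containing both $z_k$ and $z_{k+1}$, and take $\omega\in[z_k,z_{k+1}]$. If $\omega$ lies in a marked side cell $J$ of $H_1$, then $z_k$ is the last mark of $J$, or $z_{k+1}$ is its first. Any side cell of $J$ containing $\omega$ is therefore free. In all cases, at most two applications of Lemma III.4 give

$$|F_{H_1}(\omega)-R(\omega)|\le2\kappa_1.$$

It remains to bound the oscillation of $F^0-F_{H_1}$ on $H_1$ when $H_1\ne H$. Let $H_2$ be the block of which $H_1$ is a side cell. Then $|F_{H_2}-F_{H_1}|\le\kappa_1$ on $H_1$. The function $F^0-F_{H_2}$ comes from the layers of the proper ancestors of $H_2$, and from the boxes over those of their children that are disjoint from $H_2$.

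The layers have total variation $\sum O(|H_1|/|J|)=O(1)$ on $H_1$. Each of the boxes satisfies $F_J'=O(h_J)$, because its core is balanced and its reserve is a union of reserves of free subcells. By (6), these disjoint cells are at distance at least $|H_1|$ from $H_1$. Their total variation on $H_1$ is also $O(1)$. This proves (8).

Fix an even $M\ge2\kappa_2+2$. Set $\gamma_0=\gamma_L=0$, and for $0<k<L$ let $\gamma_k$ be an even integer nearest to $-G(z_k)$. By (8), $|\gamma_k-\gamma_{k-1}|\le M$. We can thus give the correctors over $J_k$ the charge $\gamma_k-\gamma_{k-1}$.

Their total charge is zero. Moreover, $S=0$ to the left of $z_1$, and $|S-\gamma_k|\le M$ on $[z_k,z_{k+1})$, with $z_{L+1}=\infty$. Hence $|G+S|\le M+\kappa_2+1\le2M$. ∎

The function of the complete signing is $F=F^0+S+T$, where

$$T=\sum_{p\ \mathrm{corrector}}\varepsilon_p\eta_p,\qquad \eta_p=f_p-\mathbf 1_{[u_p,\infty)}.$$

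For $\omega\ne u_p$ we have

$$\eta_p(\omega)=-\frac1\pi\arctan\frac{v_p}{\omega-u_p},\qquad |\eta_p(\omega)|\le\min\Big\{\frac12,\frac{v_p}{\pi|\omega-u_p|}\Big\}, \tag{9}$$

and $\eta_p(u_p)=-1/2$. Two different choices of correctors give two estimates for $T$.

**Proposition III.1.** *Consider a list of $N$ points, and let $v=\min v_p$.*

1. *There is a signing with charge in $\{-1,0,1\}$, $\|F\|_*=O(1)$, and $F'(\omega)=O(1/(r_0(1+r_0)))$, where $r_0$ is the distance from $\omega$ to the list.*
2. *There is a signing with charge in $\{-1,0,1\}$ and $\sup|F|=O(\log\log(3+\min\{N,\log(1/v)\}))$.*

*Proof.* Every list in a box has a $0$-admissible signing. This follows from Lemma III.4, with the two-branch spine, by induction on the cell length, since boxes over sufficiently short cells are empty.

**Part 1.** If $N<M$, any signing with charge in $\{-1,0,1\}$ will do. Otherwise let $J_1,\dots,J_L$ be the minimal cells whose boxes contain at least $M$ points. Choose any $M$ correctors in each, and apply Lemma III.5 with $H=[0,1)$ and $\beta=0$.

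The box over a cell containing no mark has fewer than $M$ points. We may therefore take $s=M$, which gives $F=T+O(1)$.

Since the $J_k$ are disjoint, the correctors with $|p-\omega|<2r$ satisfy

$$\sum v_p\le M\min\{8r,1\}.$$

Indeed, the cells contained in $(\omega-2r,\omega+2r)$ contribute at most $4Mr$, and at most two others contribute $2Mr$ each. Summing over dyadic values of $r$ shows that any set of correctors at distance at least $r$ from $\omega$ satisfies

$$\sum f_p'(\omega)=O\big(1/(r(1+r))\big). \tag{10}$$

Together with Lemma III.2, this proves the derivative bound.

To estimate $\|T\|_*$, fix an interval $I$, and let $3I$ be its concentric triple. By (10), the correctors with $u_p\notin3I$ contribute a function of variation $O(1)$ on $I$. At most $2M$ of the others belong to cells $J_k\not\subseteq3I$, and their contribution is bounded by (9). Let $T_1$ be the remaining sum.

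Choose a fixed smooth function of integral one supported in $(0,1)$. Let $\psi_k$ be its translate and dilate to $J_k$, so that $\int\psi_k=|J_k|$. Its Hilbert transform $\mathcal H\psi_k$ is uniformly bounded. For a corrector $p$ over $J_k$ and $|\omega-u_p|\ge2|J_k|$,

$$\mathcal H\psi_k(\omega)=\frac{|J_k|}{\pi(\omega-u_p)}+O\Big(\frac{|J_k|^2}{|\omega-u_p|^2}\Big).$$

Comparison with (9) yields, for all $\omega$,

$$\eta_p(\omega)=-\frac{v_p}{|J_k|}\mathcal H\psi_k(\omega)+O\Big(\frac{|J_k|^2}{|\omega-c_{J_k}|^2}\Big).$$

In $T_1$, the first terms add up to the Hilbert transform of a function bounded by $O(1)$ and supported in $3I$. Their sum has $L^2$ norm $O(|I|^{1/2})$.

For the error terms, take $g\ge0$ with $\|g\|_2=1$, and let $g^*$ be its Hardy–Littlewood maximal function. Then

$$\sum_{J_k\subseteq3I}\int\frac{|J_k|^2g(\omega)}{|\omega-c_{J_k}|^2}\,d\omega=O\Big(\sum_{J_k\subseteq3I}\int_{J_k}g^*\Big)=O(|I|^{1/2}).$$

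Thus $\|T_1\|_2^2=O(|I|)$, and $\|F\|_*=O(1)$.

**Part 2.** We show by induction on $\lambda$ that a list occupying at most $\lambda$ layers, in the box over any cell $H$, has a $\beta(\lambda)$-admissible signing with $\sup|F|\le s(\lambda)$. Here $\beta(\lambda)\le1$ and $s(\lambda)=O(\log\log(3+\lambda))$.

For $\lambda\le\lambda_0$, where $\lambda_0\ge64$ is a sufficiently large absolute constant, take a $0$-admissible signing. Lemma III.1 gives $s(\lambda)=O(\lambda_0)$.

For $\lambda>\lambda_0$, put $K=\lceil\sqrt\lambda\rceil$ and $\lambda'=\lfloor\lambda^{2/3}\rfloor$, so that $3MK\le\lambda'$. A point in the box over $J$ is *low for $J$* if

$$v_p\le\frac{\operatorname{dist}(u_p,\partial J)}{MK}.$$

Call $J$ *rich* if its box occupies at least $K$ layers and contains at least $M$ low points.

If $J$ is not rich, every sublist of its box has a $\beta(\lambda')$-admissible signing with $\sup|F|\le s(\lambda')+\kappa_1$. When fewer than $K$ layers are occupied, this is the induction hypothesis. Otherwise there are fewer than $M$ low points, and we use the two-branch spine of $J$. By (6), all but $M-1$ points over a side cell $J'$ have $v_p>|J'|/(MK)$. Such points occupy at most $8MK/7$ layers, so the box over $J'$ occupies at most $3MK$. The assertion follows from the induction hypothesis and Lemma III.4.

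It remains to treat a rich $H$. Let $J_1,\dots,J_L$ be its minimal rich subcells. They are disjoint, so $L\le\lambda/K\le K$. Choose $M$ low points in each as correctors. A cell containing no mark is not rich, so Lemma III.5 applies with $s=s(\lambda')+\kappa_1$.

By (9), the correctors over $J_k$ contribute at most $M/2$ to $|T|$ everywhere, and at most $1/(\pi K)$ outside the interior of $J_k$. Hence $|T|\le M$ everywhere. Outside the interior of $H$ we have $|T|<1$ and $S=0$, which gives $|F|\le E$.

Place the correctors in the reserve. For a corrector over $J_k$ and $\omega\notin\bar H$,

$$f_p'(\omega)\le\frac{\operatorname{dist}(u_p,\partial J_k)}{MK(\omega-u_p)^2}\le\frac{h_{J_k}(\omega)}{MK}.$$

We may therefore take

$$s(\lambda)=s(\lambda')+\kappa_1+3M,\qquad \beta(\lambda)=\beta(\lambda')+\lambda^{-1/2}.$$

Since $\lambda'\le\lambda/4$, the increments of $\beta$ sum to at most $2\lambda_0^{-1/2}<1$. The recursion has $O(\log\log\lambda)$ steps. This completes the induction and proves the bound in terms of $N$.

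For the bound in terms of $v$, carry out one step of this construction on $H=[0,1)$, with $K=\lceil2+2\log(1/v)\rceil$ and $\lambda'=3MK$. The number $L$ is now unrestricted. However, for a corrector over $J_k$ and $\omega\notin J_k$, we have $|\omega-u_p|\ge v$ and

$$|\eta_p(\omega)|\le\frac{\operatorname{dist}(u_p,\partial J_k)}{MK|\omega-u_p|}\le\frac1{MK}\int_{J_k}\frac{du}{\max\{|\omega-u|,v\}}.$$

These terms sum to at most $(2+2\log(1/v))/K\le1$. Again $|T|\le M$, and consequently $\sup|F|\le s(3MK)+\kappa_1+3M$. ∎

## IV. Selecting the state space and the dynamics

The preceding estimates now give the selection theorem.

**Theorem IV.1.** *There is an absolute constant $\kappa$ with the following property. Let $\Phi$ be as in Section II, satisfying Assumption II.1, and let $t\in[-1,1]^N$ be symmetric. There is a minimal spectral factor whose reduced phase $\phi_\sigma$ satisfies*

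$$\|\phi_\sigma-\phi_t\|_*\le\kappa,\qquad |\phi_\sigma'(\theta)-\phi_t'(\theta)|\le\frac{\kappa}{d(\theta)}\quad\text{for all }\theta. \tag{11}$$

*There is also a minimal spectral factor whose reduced phase $\phi_{\tilde\sigma}$ satisfies*

$$\|\phi_{\tilde\sigma}-\phi_t\|_\infty\le\kappa\log\log\big(3+\min\{n,\log(1/\delta)\}\big). \tag{12}$$

*Both selections agree with $t$ at every index where $|t_j|=1$.*

*Proof.* Write $\|g\|$ for $\max\{\|g\|_*,\sup d|g'|\}$ in the case of (11), and for $\|g\|_\infty$ in the case of (12). Let $b$ denote a sufficiently large absolute multiple of $1$, respectively of the double logarithm in (12).

We first show that every sublist of the $a_j$ has signs with

$$\Big\|\sum\varepsilon_j\varphi_{a_j}\Big\|\le b. \tag{13}$$

By splitting the list in two and rotating one part, we may assume $\operatorname{Re}a_j\ge0$. The map

$$\chi(z)=\frac12+\frac i4\,\frac{1-z}{1+z}$$

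sends these points into $\{|p-1/2|\le1/4,\ \operatorname{Im}p\ge\delta/16\}$. We have

$$\varphi_a'(\theta)=\frac12\,\frac{1-|a|^2}{|e^{i\theta}-a|^2}-\frac12.$$

Conformal invariance of harmonic measure thus gives, for $|\theta|<\pi$,

$$\sum\varepsilon_j\varphi_{a_j}(\theta)=\pi F(\chi(e^{i\theta}))-\frac\theta2\sum\varepsilon_j+\text{constant}.$$

Choose the signs by Proposition III.1, so that $|\sum\varepsilon_j|\le1$. The uniform bound follows because the left side has mean zero. The bound on $\|\cdot\|_*$ follows because the Cayley transform preserves BMO, with equivalent seminorms [16, Ch. VI].

For the derivative, $\chi$ is bi-Lipschitz on $\{|\chi-1/2|\le1\}$, which gives $O(1/d(\theta))$ there. Elsewhere on the circle, with $\omega=\chi(e^{i\theta})$, we have $F'(\omega)=O(|\omega-1/2|^{-2})$ and $d\omega/d\theta=O(|\omega-1/2|^2)$. The derivative is then $O(1)$, which suffices since $d\le2$. This proves (13).

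Next we apply the rounding of [11] to arbitrary coefficients $x_j\in[-1,1]$ on a sublist. Replace them by nearest multiples of $2^{-l_0}$, where $2^{l_0}\ge N$. By (13) for single points, this changes $\sum x_j\varphi_{a_j}$ by at most $b$ in $\|\cdot\|$.

For $l=l_0,\dots,0$, apply (13) to the indices for which $2^l(x_j+1)$ is odd, and add $2^{-l}\varepsilon_j$ to those coefficients. All coefficients stay in $[-1,1]$ and finish at $\pm1$. Those initially at $\pm1$ never move. The total change is at most $3b$.

Use this procedure with $x_j=e_jt_j$, once for the real $a_j$ and once for those with positive imaginary part. Give conjugate partners the same result. The identity $\varphi_{\bar a}(\theta)=-\varphi_a(-\theta)$ and the symmetry $d(-\theta)=d(\theta)$ bound the total error by $9b$. Proposition II.1 supplies the spectral factor. ∎

The bounds (11) are optimal up to the constant. For $\Phi=|1-ae^{-i\theta}|^{2n}$, with $n$ odd and $1/2\le a<1$, every reduced phase is an odd multiple of $\varphi_a$. Here $\|\varphi_a\|_*\ge a/\sqrt2$ and $|\varphi_a'(0)|=a/d(0)$, which gives the lower bounds at $t=0$. For the minimum-phase factor, both quantities are $n$ times those of $\varphi_a$.

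Taking $t=0$ answers the first question of the introduction. To express the answer in the time domain, define the *duration* of a scalar function $W(z)=\sum_kW_kz^{-k}$, expanded on the unit circle, by

$$\Delta(W)^2=\inf_{c\in\mathbb R}\frac{\sum_k(k-c)^2|W_k|^2}{\sum_k|W_k|^2}.$$

**Corollary IV.1.** *Under the assumptions of Theorem IV.1, some minimal factor $W$ has $\|\phi_\sigma\|_*\le\kappa$ and group delay within $\kappa/d(\theta)$ of a constant. If $m=1$, it also satisfies*

$$\Delta(W)^2\le\Delta_{\min}^2+\kappa^2/\delta^2,$$

*where $\Delta_{\min}$ is the least duration of any scalar spectral factor of $\Phi$, rational or not.*

*Proof.* The first assertion is (11) with $t=0$. By Parseval's identity, every scalar factor $V$ of finite duration has

$$\Delta(V)^2=\inf_c\frac{\int|(e^{ic\theta}V(e^{i\theta}))'|^2}{\int\Phi}\ge\frac{\int((\Phi^{1/2})')^2}{\int\Phi}.$$

Equality holds for $V=\Phi^{1/2}$. For $W$, take $c=-\alpha_1$ in (3). The numerator becomes

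$$\int((\Phi^{1/2})')^2+\int\Phi\,(\phi_\sigma')^2,$$

and (11) completes the proof. ∎

The second question is answered by applying the theorem to the solution of a relaxed problem.

**Corollary IV.2.** *Under the assumptions of Theorem IV.1, let $\mathcal J$ be a convex criterion on smooth periodic functions such that*

$$|\mathcal J(\phi)-\mathcal J(\psi)|\le\max\{\|\phi-\psi\|_{L^2(d\theta/2\pi)},\ \delta\|\phi'-\psi'\|_\infty\}.$$

*Then, with $t$ ranging over the symmetric vectors of $[-1,1]^N$ and $\sigma$ over the selections,*

$$\min_t\mathcal J(\phi_t)\le\min_\sigma\mathcal J(\phi_\sigma)\le\min_t\mathcal J(\phi_t)+\kappa.$$

*The same holds if any of the flips are prescribed, in particular if all poles are required to remain stable.*

*Proof.* Apply (11) to a minimizing $t$. The error has mean zero, so its normalized $L^2$ norm is at most its seminorm $\|\cdot\|_*$. Prescribed flips are preserved by the last assertion of the theorem. ∎

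Examples are the root mean square distance from a desired phase, and $\delta$ times the largest deviation from a desired group delay on given bands.

The rounding is constructive, and only $O(N\log(2/\delta))$ cells have nonempty boxes in each application of Proposition III.1. Given the $a_j$ and $t$, it uses a number of arithmetic operations, comparisons and arctangent evaluations that is polynomial in $N$ and $\log(2/\delta)$. When the hypotheses of [1] hold, its closed-form formulas then convert the selection into a model (1).

## Conclusion

The phases of the minimal spectral factors of a scalar rational density approximate their whole convex hull with an error that does not grow with the degree, in mean square oscillation and in group delay. The same is true of determinant phases in the nonsingular matrix case. This gives nearly time-symmetric minimal models, and a convex method with a bounded additive error for selecting the state space and dynamics. Whether the right side of (12) can be replaced by an absolute constant remains open.
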